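# Cache or Feedback? The Cache-Aided MISO Broadcast Channel with Hybrid CSIT and Two Cache Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cache-aided MISO broadcast channel with hybrid CSIT, an $L$-antenna transmitter knows the channels of $K_P$ users perfectly and those of $K_F$ users only to finite precision. We ask whether the users who provide perfect CSI need their caches. Giving each class its own cache size, we derive the exact normalized delivery time under uncoded placement, with at least as many files as users. The result covers all cache sizes when $K_P\le L$, and every $K_P$ when the perfect-CSIT users have no cache. In the latter case, for $L\ge2$, there is a transition when the other users store a fraction $\min\{\frac12,\frac{L-1}{K_P+L-1}\}$ of the library. For a fixed positive fraction below this value, the cache-less users add only $O(K_F^{-2})$ to the delivery time. Above it, and for large $K_F$, the delivery time is the same as with perfect CSIT from everyone.

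## I. Introduction

Coded caching lets one transmission serve many users with different requests. If $K$ users of a shared link each store a fraction $\gamma$ of the library, with $K\gamma$ an integer, the scheme of Maddah-Ali and Niesen [2] needs time $\frac{K(1-\gamma)}{K\gamma+1}$. This is optimal under uncoded placement when there are at least $K$ files [3], [4].

A multi-antenna transmitter can also remove interference by precoding, provided that it has channel state information (CSI). The interplay of caching with CSI at the transmitter (CSIT) has been studied for delayed CSIT [5], partial CSIT [6], and a limited number of simultaneous reports [7]. Bazco-Nogueras and Elia [1] considered *hybrid* CSIT, where a fixed set of $K_P\le L$ users provide perfect CSI and the other $K_F$ users provide finite precision CSI. For equal caches, they found that the $K_P$ users together cost as much as one additional user of a shared link.

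Unequal caches have been studied separately. For the shared link, Ibrahim, Zewail and Yener [8] optimized a class of schemes by linear programming. They proved optimality under uncoded placement for three users and for small or large total memory. Lampiris and Elia [9] showed that multiple antennas allow cache-less users to be served together with cache-aided ones. Their scheme uses CSIT from the cache-aided users.

In this work, we ask how much memory the perfect-CSIT users of [1] need, and in particular whether it suffices for every user to contribute *either* a cache *or* feedback. Under uncoded placement, we determine the optimal delivery time whenever $K_P\le L$ or the perfect-CSIT users are cache-less. It is the value of a linear program with $O(K_F)$ variables, which we then solve exactly in two regimes and to second order in a third.

The usual converse, which averages a chain of decoding steps over all orderings of the users, is not valid here (Remark 2). We replace it with a submodularity argument that extracts from any code the time spent on multicast groups of each size.

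*Notation.* We write $[k]=\{1,\dots,k\}$ and $(x)^+=\max\{x,0\}$. Logarithms are in base 2 unless a base is shown.

## II. System Model and Problem Definition

### A. Communication Channel

A transmitter (TX) with $L$ antennas serves $K$ single-antenna users. User $k$ receives
$$Y_k(t)=\mathbf h_k(t)^{\mathsf T}\mathbf X(t)+\zeta_k(t),\qquad t\in[\tau],$$
where $\mathbb E|X_i(t)|^2\le P$ and the noise is i.i.d. $\mathcal{CN}(0,1)$. We write $Y_k$ for the whole received sequence. The channel matrices are i.i.d. over time, and the receivers know the set $\mathcal H$ of all channel coefficients.

### B. Hybrid CSIT

The set $\mathcal H$ satisfies the bounded density assumption [10]. All magnitudes are at most $\Delta$, and any $m$ coefficients, conditioned on any others, have a joint density bounded by $f_{\max}^m$.

Users $1,\dots,n$, where $n\triangleq K_F\ge1$, are the *F-users*: the TX knows only the distribution of their channels. The other $K_P\ge1$ users are the *P-users*, whose channel realizations the TX knows.

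Suppose that a unit vector $\mathbf v$ depends only on the channels of users other than $k$. Some entry of $\mathbf v$ has modulus at least $L^{-1/2}$, so $\mathbf h_k(t)^{\mathsf T}\mathbf v$ has density at most $Lf_{\max}$. Hence
$$\mathbb E\,\big|\log|\mathbf h_k(t)^{\mathsf T}\mathbf v|\big|=O(1).\tag{1}$$

### C. Cache-Aided Network

The library consists of $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $B$ bits. Placement is uncoded: the cache $Z_k$ is a set of library bits, chosen before the demands and channels are known. Its size is at most $\gamma_FNB$ for an F-user and $\gamma_PNB$ for a P-user. In the delivery phase, user $k$ requests $W_{d_k}$.

### D. Problem Definition

The transmit signal is a function of the demands, the library and the channels of the P-users. A delivery time $T$ is achievable if there are codes with $B\to\infty$ and $\tau/B\to T$ whose error probability $\varepsilon$, maximized over users and demands, vanishes. With $T_u^\star$ the infimum of such $T$, the normalized delivery time is
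$$\mathrm{NDT}_u\triangleq\lim_{P\to\infty}T_u^\star\log P .$$

We set
$$\Gamma\triangleq n\gamma_F,\qquad \varphi(s)\triangleq\frac{n-s}{s+1},$$
and let $R(\cdot)$ be the piecewise linear interpolation of $\varphi$ at the integers. Thus $R(\Gamma)$ is the shared-link delivery time of the F-users alone.

## III. Main Results

The *level* of a library bit is the number of F-users that store it. Below, $x_s$ is the fraction of the library at level $s$, and $c_s$ is the fraction that is at level $s$ and stored by a given P-user. The variable $z_r$ is the time during which $r$ F-users are served together. Indices run from $0$ to $n$. Define
$$Q_j\triangleq\begin{cases}\displaystyle\sum_{s\le j}(x_s-c_s),&K_P<L,\\[2ex] \displaystyle\frac{K_P}{L}\sum_{s\le j}(x_s-c_s)+\frac1L\sum_{s<j}\varphi(s)\,(x_s-K_Pc_s)^+,&K_P\ge L.\end{cases}$$

**Theorem 1.** *Assume uncoded placement and $N\ge K$. If $K_P\le L$ or $\gamma_P=0$, then $\mathrm{NDT}_u$ is the minimum of $\sum_r z_r$ subject to*
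$$z_s\ge0,\quad 0\le c_s\le x_s,\quad \sum_s x_s=1,\quad \sum_s s\,x_s\le\Gamma,\quad \sum_s c_s\le\gamma_P,\tag{2a}$$
$$\sum_{r\le j}r\,z_r\ge\sum_{s<j}(n-s)\,x_s,\qquad 1\le j\le n,\tag{2b}$$
$$\sum_{r\le j}z_r\ge Q_j,\qquad 0\le j\le n.\tag{2c}$$

*Proof.* See Section IV for the scheme and Section V for the converse. ∎

With one auxiliary variable for each positive part, (2) is a linear program. We first solve it when the P-users have the larger caches.

**Theorem 2.** *Assume uncoded placement and $N\ge K$. If $K_P\le L$ and $\gamma_P\ge\gamma_F$, then*
$$\mathrm{NDT}_u=\max\Big\{R(\Gamma),\ \max_{0\le j<n}\ell_j\Big\},\qquad \ell_j\triangleq\varphi(j)+\frac{2(1-\gamma_P)-(n+3)(\Gamma-j)}{(j+1)(j+2)}.$$

*Proof.* See Section VI-A. ∎

**Remark 1.** This expression depends on neither $L$ nor $K_P$. For $\gamma_P=\gamma_F$ it interpolates the points $\big(\frac{j}{n+1},\frac{n+1-j}{j+1}\big)$, which is the formula of [1, Theorem 1].

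**Remark 2.** Our proof is independent of the converse in [1], which has a gap. The bound $\frac1B\sum_kH(W_{d_k}\mid Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_{k-1}})$ of [1, Lemma 2] is derived with the P-user last, but is then averaged over all orderings. It can fail for other orderings.

Take $L=2$, F-users 1 and 2, and P-user 3. Split each file into thirds $a,b,c$. Users 1 and 3 store the $a$-parts and user 2 stores the $b$-parts. The ordering $(3,1,2)$ gives $5/3$, yet four transmissions of length $1/3$ suffice. The first three carry $W_{d_1,b}\oplus W_{d_2,a}$, $W_{d_1,c}$ and $W_{d_3,c}$. The fourth carries $W_{d_3,b}$ together with $W_{d_2,c}$, the latter zero-forced at user 3. Theorem 2 shows that the formula of [1, Theorem 1] is nevertheless correct.

Next, we remove the caches of the P-users and allow any number of them.

**Theorem 3.** *Assume uncoded placement, $N\ge K$, $\gamma_P=0$ and $L\ge2$. Let*
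$$\gamma^\star\triangleq\min\Big\{\frac12,\ \frac{L-1}{K_P+L-1}\Big\}.$$

*(a) If $\lfloor\Gamma\rfloor\ge n\gamma^\star$, then*
$$\mathrm{NDT}_u=\max\Big\{1,\ \frac{K_P+R(\Gamma)}{L}\Big\}.\tag{3}$$
*When $K_P\ge L$ and $\Gamma$ is an integer, this condition is also necessary for (3).*

*(b) Fix $L$, $K_P$ and $0<\gamma_F<\gamma^\star$. Let $\kappa\triangleq\frac{\gamma_F(1-\gamma^\star)}{\gamma^\star-\gamma_F}$, and let $\alpha$ be the fractional part of $\Gamma+\kappa$. As $K_F\to\infty$,*
$$\mathrm{NDT}_u=\frac{K_F(1-\gamma_F)}{K_F\gamma_F+1}+\frac{\kappa(1+\kappa)+\alpha(1-\alpha)+o(1)}{\gamma_F^3\,K_F^2}.\tag{4}$$
*Moreover, every optimal solution of (2) has $x_s>0$ for at least $\log_{1+1/\kappa}K_F-O(1)$ levels $s$.*

*Proof.* See Section VI-B. ∎

**Remark 3.** In case (a), feedback from the cache-aided users is useless. Even with perfect CSIT from everyone, a cache-less user needs time 1, and $(K_P+R(\Gamma))/L$ remains a lower bound (see the end of Section V). For integer $\Gamma$ and $K_P\ge L$, (3) is the delivery time that [9, Theorems 2 and 3] obtain using CSIT from all users.

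**Remark 4.** In case (b), caches at the P-users are almost useless, since even $\gamma_P=1$ would save only $O(K_F^{-2})$. This requires a new placement. For integer $\Gamma$, the placement of [2] has $x_\Gamma=1$ and needs time at least $\varphi(\Gamma)+\frac1{\Gamma+1}$, by (12) below. We attain (4) with a geometric tail of less replicated bits. As a small example, take $K_F=6$, $\Gamma=1$ and $K_P<L$. The placement of [2] needs time at least 3, whereas $x=(\frac18,\frac34,\frac18)$ and $z=(\frac18,\frac34,\frac{15}8,\frac16)$ give $\frac{35}{12}$.

## IV. Achievability of Theorem 1

Fix a feasible point of (2). We first assume $K_P\le L$, and we ignore rounding, which costs $O(1)$ bits.

As in [1], [9], an XOR for some F-users is sent together with zero-forced streams that those users can cancel. As in [8], a bit may be sent to a smaller group than its level would permit. When $K_P=L$, an XOR cannot be nulled at every P-user. We then let one P-user hear it, and resend the interfering bits to that user once the F-users have decoded them.

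### A. Placement

Each file $W_i$ is split into subfiles $W_{i,\mathcal T}$, $\mathcal T\subseteq[n]$, of $x_sB/\binom ns$ bits, where $s=|\mathcal T|$. F-user $k$ stores the subfiles with $k\in\mathcal T$.

For each level $s$, arrange the bit positions of a subfile on a circle. The P-users store consecutive arcs, each covering a fraction $c_s/x_s$ of the circle, and use the same arcs in all subfiles of that level. The positions stored by no P-user form a fraction $(x_s-K_Pc_s)^+/x_s$. The memory constraints hold by (2a).

### B. Scheduling

For each nonempty $\mathcal S\subseteq[n]$, let
$$V_{\mathcal S}=\bigoplus_{k\in\mathcal S}W_{d_k,\mathcal S\setminus\{k\}}.$$
An F-user recovers its file if it learns every $V_{\mathcal S}$ whose index set contains it. The XORs with $|\mathcal S|=q$ have total size $\varphi(q-1)x_{q-1}B$.

If $K_P=L$, each bit of each XOR is assigned to a P-user, called its *listener*. If some P-user stores that position, we choose such a user, who can then compute the bit. The remaining bits of each XOR are called *foreign*, and are shared equally among the $L$ listeners.

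The *payload* of P-user $p$ consists of:

- the bits of each $W_{d_p,\mathcal T}$ that it lacks, tagged with $\mathcal T$;
- if $K_P=L$, its foreign bits of each $V_{\mathcal S}$, tagged with $\mathcal S$.

The payload with tags of size at most $j$ amounts to exactly $Q_jB$ bits.

For each $\mathcal R\subseteq[n]$, with $r=|\mathcal R|$, we create a *slot of size $r$*. It has one multicast lane and one lane for each P-user, and every lane holds $z_rB/\binom nr$ bits. To fill the lanes we use the following fact. Suppose that divisible items of class $s$ may go into bins of index at most $s$. Then they fit if, for every $j$, the classes up to $j$ do not exceed the capacity of the bins up to $j$. Indeed, one places the classes in increasing order.

*1) Lanes of the P-users.* By (2c), the payload with tags of size $s$ can be allocated to slot sizes $r\le s$. We use the same proportions for all tags of a given size. The portion with tag $\mathcal T$ allocated to size $r$ is divided equally among the $r$-subsets of $\mathcal T$. By symmetry, no lane overflows.

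*2) Multicast lanes.* By (2b), there are fractions $a_{q,r}\ge0$, $1\le r\le q$, with
$$\sum_{r}a_{q,r}=1,\qquad \sum_q a_{q,r}(n-q+1)x_{q-1}\le r z_r .$$
For $|\mathcal S|=q$, cut a fraction $a_{q,r}$ of $V_{\mathcal S}$ into $\binom{q-1}{r-1}$ parts. Encode them with an MDS code into $\binom qr$ parts, and place one in each slot $\mathcal R\subseteq\mathcal S$ of size $r$. Each user of $\mathcal S$ belongs to $\binom{q-1}{r-1}$ of these slots, which suffices for decoding. If $K_P=L$, we do this separately for the bits of each listener.

The code expands the data by a factor $q/r$. The total load on slots of size $r$ is therefore
$$\sum_q a_{q,r}\,\frac qr\,\varphi(q-1)x_{q-1}B\le z_rB,$$
and it is spread evenly over them.

### C. Transmit Signal

We split the data into $\nu$ equal blocks, each scheduled as above, and transmit in $\nu+1$ rounds. Round $i$ carries the multicast lanes and the requested payload bits of block $i$, together with the foreign payload bits of block $i-1$.

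Each slot is subdivided so that at most one coded part is sent at a time. The TX sends
$$\mathbf X(t)=\mathbf v_0(t)s_0(t)+\sum_p\mathbf v_p(t)s_p(t),$$
where $s_0$ encodes the coded part and $s_p$ encodes the corresponding segment of the lane of P-user $p$. The unit vector $\mathbf v_p$ is a function of the other P-users' channels and is nulled at those users. If $K_P<L$, the unit vector $\mathbf v_0$ is nulled at all P-users. If $K_P=L$, we take $\mathbf v_0=\mathbf v_p$, where $p$ is the listener of the coded part.

The codebooks are independent, with symbols uniform on the disc of radius $\sqrt P/(L+1)$. By (1), a stream received without interference can be decoded at rate $\log P-O(1)$.

### D. Received Signal

*1) F-users* decode the rounds in increasing order. Every payload bit in slot $\mathcal R$ has a tag containing $\mathcal R$. A user in $\mathcal R$ thus either stores that bit or decoded it in the previous round. It subtracts all the $s_p$ and decodes $s_0$.

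*2) P-users* use backward decoding [11]. User $p$ receives only $s_p$, unless it is the listener of $s_0$. In that case, $s_0$ is a function of bits that $p$ can compute from its cache and of foreign bits that it receives in the next round. Round $\nu+1$ has no multicast stream, so by backward induction $p$ can always subtract $s_0$.

### E. Delivery Time

The normalized duration is $\frac{\nu+1}{\nu}\sum_rz_r$. Letting $\nu\to\infty$ proves achievability for $K_P\le L$.

Now let $K_P>L$ and $\gamma_P=0$. We run the scheme once for each set of $L$ P-users. A run handles a fraction $1/\binom{K_P}{L}$ of every XOR, and a fraction $1/\binom{K_P-1}{L-1}$ of every subfile requested by its P-users. The second fraction is $K_P/L$ times the first. Hence each payload has $Q_jB/\binom{K_P}L$ bits with tags of size at most $j$, and slots scaled by $1/\binom{K_P}L$ suffice. The total time is again $\sum_rz_r$. ∎

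## V. Converse of Theorem 1

### A. Lower Bounding the Achievable Delivery Time

Fix a code and a demand vector with distinct entries. For a set $\mathcal A$ of library bits, with complement $\mathcal A^c$, define
$$f_k(\mathcal A)\triangleq I(\mathcal A;Y_k\mid\mathcal A^c,\mathcal H).$$
Define $f_*$ in the same way with $(Y_1,\dots,Y_K)$ in place of $Y_k$. We write $\gtrsim$ for inequalities that hold up to an additive $O(1+\varepsilon B+\tau\log\log P)$.

For disjoint $\mathcal A$ and $\mathcal D$,
$$f_k(\mathcal A\cup\mathcal D)-f_k(\mathcal A)=|\mathcal D|-H\big(\mathcal D\mid Y_k,(\mathcal A\cup\mathcal D)^c,\mathcal H\big).$$
This is nonnegative and does not increase as $\mathcal A$ grows. So $f_k$ is monotone and submodular, as in the polymatroid bound of index coding [12].

A bit is *needed* by user $k$ if it lies in $W_{d_k}$ but not in $Z_k$. Suppose that $\mathcal A'\subseteq\mathcal A$ contains no bit of $Z_k$, and that $\mathcal D\subseteq\mathcal A\setminus\mathcal A'$ consists of bits needed by $k$. Monotonicity and Fano's inequality give
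$$f_k(\mathcal A)\gtrsim f_k(\mathcal A')+|\mathcal D|,\tag{5}$$
and the same holds for $f_*$.

**Lemma 1.** *For every set $\mathcal A$ of library bits:*

*(a) $f_k(\mathcal A)\gtrsim f_l(\mathcal A)$ for every F-user $k$ and every user $l$;*

*(b) $\sum_{p\in\mathcal U}f_p(\mathcal A)\gtrsim f_*(\mathcal A)$ for every set $\mathcal U$ of $L$ users.*

*Proof.* Part (a) is the aligned image set inequality of Davoodi and Jafar [10], used with side information in [1, Lemma 1]. Both parts are proved for our model in Appendix A. ∎

By part (a), all F-users have the same function $f\triangleq f_1$, up to the allowed error. The *home* of a needed bit is the set of F-users that store it or need it, and its *order* is the size of its home. For a set $\mathcal A$ of needed bits, $\mathcal A_j$ denotes those of order at most $j$, with $\mathcal A_{-1}=\emptyset$.

**Lemma 2.** *Let $\mathcal A$ be a set of needed bits, and let $e_r$ be the number of its bits that have order $r$ and are needed by F-users. For $1\le j\le n$,*
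$$\sum_{r=1}^j r\big(f(\mathcal A_r)-f(\mathcal A_{r-1})\big)\gtrsim\sum_{r=1}^je_r,\tag{6}$$
$$f(\mathcal A_j)\gtrsim\sum_{r=1}^j\frac{e_r}{r}.\tag{7}$$

*Proof.* Let $\mathcal A_j^{-k}$ consist of the bits of $\mathcal A_j$ whose home omits $k$. Applying (5) to each F-user and summing,
$$\sum_{k=1}^n\big(f(\mathcal A_j)-f(\mathcal A_j^{-k})\big)\gtrsim\sum_{r=1}^j e_r.\tag{8}$$

We now follow the chain-rule proof of Shearer's inequality (see [13]). List the bits $b_1,b_2,\dots$ of $\mathcal A_j$ by nondecreasing order, and let
$$\delta_i=f(\{b_1,\dots,b_i\})-f(\{b_1,\dots,b_{i-1}\}).$$
Submodularity gives $f(\mathcal B)\ge\sum_{b_i\in\mathcal B}\delta_i$ for every $\mathcal B\subseteq\mathcal A_j$, with equality for $\mathcal B=\mathcal A_j$. The left side of (8) is therefore at most $\sum_i\mathrm{order}(b_i)\,\delta_i$. This is the left side of (6).

For (7), we use summation by parts: if the partial sums of one sequence dominate those of another, then so does its sum against any nonnegative nonincreasing weights. Apply this to (6) with the weights $1/r$, $r\le j$. ∎

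### B. Proof of Theorem 1

Let $\mathcal N$ be the set of all needed bits, and $\mathcal G^p$ the set needed by P-user $p$. Let $\mathcal E$ be the set of bits needed by F-users and stored by no P-user. Lemma 1(a) and (5) give
$$f(\mathcal N_j)\gtrsim f_p(\mathcal N_j)\gtrsim|\mathcal G^p_j|+f_p(\mathcal E_j).\tag{9}$$

When $K_P\ge L$, we also have
$$L\,f(\mathcal N_j)\gtrsim\sum_p|\mathcal G_j^p|+f(\mathcal E_j).\tag{10}$$
For $K_P=L$, this follows by summing (9) over $p$ and applying Lemma 1(b) to $\mathcal E_j$, since $f_*\ge f$. For $\gamma_P=0$, the two parts of Lemma 1 give $Lf(\mathcal N_j)\gtrsim f_*(\mathcal N_j)$. The P-users have empty caches, so applying (5) to them one at a time gives $f_*(\mathcal N_j)\gtrsim\sum_p|\mathcal G^p_j|+f_*(\mathcal E_j)$.

We now read off a point of (2) from the code. Let $x_s$ be the fraction of the library at level $s$. Let $c_s$ be the fraction that is at level $s$ and stored by $p$, averaged over the P-users $p$. Let $u_s$ be the fraction that is at level $s$ and stored by no P-user, so that $u_s\ge(x_s-K_Pc_s)^+$.

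As in [3], [4], we average over all demand vectors with distinct entries, under which each request is uniform on $[N]$. For bits of level $s$, the average counts are as follows.

| Bits | Order | Average number |
|---|---|---|
| needed by F-users | $s+1$ | $(n-s)x_sB$ |
| in $\mathcal E$ | $s+1$ | $(n-s)u_sB$ |
| needed by P-users | $s$ | $K_P(x_s-c_s)B$ |

Let $z_rB$ be the average of $f(\mathcal N_r)-f(\mathcal N_{r-1})$. Then (2a) holds. Inequality (6) for $\mathcal A=\mathcal N$ gives (2b). For $K_P<L$, averaging (9) over $p$ gives (2c). For $K_P\ge L$, (2c) follows from (10) and from (7) with $\mathcal A=\mathcal E$.

These constraints hold up to an error $\eta=O\big(\frac1B+\varepsilon+\frac\tau B\log\log P\big)$, and adding $\eta$ to $z_0$ and $z_1$ makes them exact. Finally, $f(\mathcal N)\le\tau\log(1+L^2\Delta^2P)$. The minimum of (2) is thus at most
$$\frac\tau B\big(\log P+O(\log\log P)\big)+O\Big(\varepsilon+\frac1B\Big).$$
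Letting $B\to\infty$ and then $P\to\infty$ concludes the proof. ∎

The lower bound quoted in Remark 3 does not use Lemma 1(a), so it holds with any CSIT. Indeed, Lemma 2 applies directly to $f_*$. For $\gamma_P=0$, (5) and (7) then show that $f_*(\mathcal N)/B$ averages at least $K_P+\sum_s\varphi(s)x_s\ge K_P+R(\Gamma)$, up to the same errors. On the other hand, $f_*(\mathcal N)\le\tau(L\log P+O(1))$.

## VI. Proofs of Theorem 2 and Theorem 3

Let $1\ge\omega_0\ge\dots\ge\omega_n\ge0$ be such that $(1-\omega_r)/r$ is nonincreasing for $1\le r\le n$. Set $\omega_{n+1}=Q_{-1}=0$. Summation by parts in (2c) with weights $\omega_r$, and in (2b) with weights $(1-\omega_r)/r$, yields
$$\sum_rz_r\ge\sum_s\Big[\omega_s(Q_s-Q_{s-1})+(1-\omega_{s+1})\varphi(s)x_s\Big].\tag{11}$$

Let $g_j\triangleq\sum_{s<j}\varphi(s)x_s$. The choice $\omega=0$ gives $\sum_rz_r\ge g_n\ge R(\Gamma)$, because $R$ is convex and decreasing. The choice $\omega_r=\frac1{j+1}$ for $r\le j$, and $\omega_r=0$ otherwise, gives
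$$\sum_rz_r\ge g_n+\frac{Q_j-g_j}{j+1},\qquad0\le j\le n.\tag{12}$$

In the feasible points listed below, unspecified variables are zero and indices outside $\{0,\dots,n\}$ are omitted.

### A. Proof of Theorem 2

*Lower bound.* Fix $0\le j<n$, and set
$$\lambda=\frac{2}{(j+1)(j+2)},\qquad\mu=\frac{n+3}{(j+1)(j+2)},\qquad\omega_r=\lambda(j+1-r)^+ .$$
These weights are admissible, since $(1-\omega_r)/r$ equals $\lambda+\frac{j}{(j+2)r}$ for $r\le j+1$ and $1/r$ for $r\ge j+1$. With $y_s=x_s-c_s\le Q_s-Q_{s-1}$, we claim that
$$\omega_sy_s+(1-\omega_{s+1})\varphi(s)x_s\ge\lambda y_s+\big(\varphi(j)-\mu(s-j)\big)x_s.\tag{13}$$

For $s\le j$ we have $\omega_s\ge\lambda$ and $(1-\omega_{s+1})\varphi(s)=\frac j{j+2}\varphi(s)+\lambda(n-s)$. This convex function equals $\varphi(j)$ at $s=j$ and, if $j\ge1$, equals $\varphi(j)+\mu$ at $s=j-1$. This gives (13).

For $s>j$, since $y_s\le x_s$, it suffices that $\varphi(s)-\lambda\ge\varphi(j)-\mu(s-j)$. Equality holds at $s=j+1$, and the subsequent decrements of $\varphi$ are smaller than $\mu$.

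Summing (13) and using (11) and (2a) gives $\mathrm{NDT}_u\ge\ell_j$.

*Upper bound.* In the coordinates $(\Gamma,1-\gamma_P)$, consider the following points for $0\le j\le n$.

- At $A_j=(j,0)$, the choice $x_j=c_j=1$, $z_{j+1}=\varphi(j)$ attains $\varphi(j)$.
- At $B_j=\big(\frac{nj}{n+1},1-\frac j{n+1}\big)$, the choice $x_{j-1}=c_{j-1}=\frac j{n+1}$, $x_j=z_j=1-\frac j{n+1}$, $z_{j+1}=\varphi(j)x_j$ attains $\frac{n+1-j}{j+1}$.

The region $\gamma_P\ge\gamma_F$ is tiled by the triangles $A_jB_jB_{j+1}$ and $A_jA_{j+1}B_{j+1}$, $0\le j<n$. At the vertices of the first, the attained values equal the affine function $\ell_j$. At the vertices of the second they equal $R(\Gamma)$, which is affine on that triangle. The minimum of (2) is convex in $(\Gamma,\gamma_P)$, so the lower bound is attained throughout. ∎

### B. Proof of Theorem 3

Here $c_s=0$. Let
$$C_j=\sum_{s\le j}x_s,\qquad a=\max\Big\{1,\frac{K_P}L\Big\},\qquad\theta=\min\Big\{1,\frac{L-1}{K_P}\Big\}=\frac{\gamma^\star}{1-\gamma^\star}.$$
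Both cases in the definition of $Q_j$ then read
$$Q_j-g_j=a\,(C_j-\theta g_j).\tag{14}$$

*1) Part (a).* Constraint (2c) at $j=n$ gives the lower bound 1 if $K_P<L$, and $(K_P+R(\Gamma))/L$ if $K_P\ge L$.

Take an integer $j\ge n\gamma^\star$, that is, $j\ge\theta(n-j)$, and let $x_j=1$. If $K_P<L$, then $z_j=1$ is feasible. If $K_P\ge L$, then $z_j=K_P/L$, $z_{j+1}=\varphi(j)/L$ is feasible, because (2b) reduces to $jK_P\ge(L-1)(n-j)$. Mixing the solutions for $\lfloor\Gamma\rfloor$ and $\lceil\Gamma\rceil$ meets the lower bound. This proves (3), since $R(\Gamma)\le1$ in the case $K_P<L$.

Conversely, let $K_P\ge L$, let $\Gamma$ be an integer, and suppose that (3) holds. Then an optimal solution has $g_n=\varphi(\Gamma)$, so $x_\Gamma=1$ because $\varphi$ is strictly convex and decreasing. Now (12) at $j=\Gamma$ gives
$$\varphi(\Gamma)+\frac{K_P}{L(\Gamma+1)}\le\frac{K_P+\varphi(\Gamma)}L,$$
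which is equivalent to $\Gamma\ge n\gamma^\star$.

*2) Part (b), upper bound.* Let $\sigma$ be a random level with distribution $(x_s)$, so that $g_n=\mathbb E\varphi(\sigma)$. Put $\beta=\theta\frac{1-\gamma_F}{\gamma_F}=1+\frac1\kappa$. We use the identity
$$\varphi(s)-\varphi(\Gamma)=\frac{n+1}{(\Gamma+1)^2}\Big[(\Gamma-s)+\frac{(s-\Gamma)^2}{s+1}\Big].\tag{15}$$

Let $\beta_n=\theta\varphi(\Gamma+\sqrt n)$, which tends to $\beta>1$. Let $G$ take the values $i=0,\dots,\lfloor\sqrt n\rfloor$ with probabilities proportional to $\beta_n^{-i}$. Let $J$ be independent of $G$, supported on two consecutive integers, with mean $\Gamma+\mathbb EG$. We choose $\sigma=J-G$. It has mean $\Gamma$, and $0\le\sigma\le\Gamma+\sqrt n\le n$ for large $n$.

Given $J$, the distribution of $\sigma$ satisfies $x_s\le\theta\varphi(s-1)x_{s-1}$, except at its lowest point. That point has mass at most $\delta=\beta_n^{-\lfloor\sqrt n\rfloor}$. Summing over $s\le j$ and averaging over $J$ gives $C_j-\theta g_j\le\delta$. By (14), the choice
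$$z_0=a\delta,\qquad z_r=\varphi(r-1)x_{r-1}\quad(r\ge1)$$
is feasible. By (15), its value is $\varphi(\Gamma)+(\operatorname{Var}\sigma+o(1))/(\gamma_F^3n^2)$. Since $\mathbb EG\to\kappa$, $\operatorname{Var}G\to\kappa(1+\kappa)$ and $\operatorname{Var}J=\alpha(1-\alpha)+o(1)$, this is the right side of (4).

*3) Part (b), lower bound.* Take an optimal solution. The upper bound gives $\mathbb E\varphi(\sigma)\le\varphi(\Gamma)+O(n^{-2})$. Both terms in the bracket of (15) have nonnegative mean, and $\sigma\le n$. Hence
$$\Gamma-\mathbb E\sigma=O(1/n),\qquad\mathbb E(\sigma-\Gamma)^2=O(1).\tag{16}$$
By (15) again, $\mathbb E|\varphi(\sigma)-\varphi(\Gamma)|=O(1/n)$, and so $\theta g_j=\beta C_{j-1}+O(1/n)$ uniformly in $j$. Since $g_n\ge\varphi(\Gamma)$, (12) and (14) now give
$$C_j\le\beta C_{j-1}+O(1/n),\qquad0\le j\le n.\tag{17}$$
If only $k$ of the $x_s$ are nonzero, iterating (17) over those levels gives $1=C_n=O(\beta^k/n)$. This proves the claim on the number of levels.

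Inequality (17) also implies
$$\kappa x_j-C_{j-1}\le\min\{O(1/n),\ \kappa x_j\}.$$
Let $m=\lfloor\Gamma+\kappa\rfloor$. Multiply by $2(m+1-j)$ and sum over $0\le j\le m$. On the right, use the first bound when $m+1-j\le n^{1/3}$, and the second bound together with (16) otherwise. The total is $O(n^{-1/3})$. The left side equals $-\sum_{s\le m}x_s\,q(s)$, where
$$q(s)=(m+1-s)(m-s-2\kappa)=(s-\Gamma)^2+(2\alpha-1)(s-\Gamma)-\kappa(1+\kappa)-\alpha(1-\alpha).$$

Let $E$ be the event $\sigma\le\Gamma+\sqrt n$. Since $q(s)\ge0$ for $s\ge m+1$, we obtain $\mathbb E[q(\sigma)\mathbf 1_E]\ge-o(1)$. By (16), $\Pr(E)\to1$ and $\mathbb E[(\sigma-\Gamma)\mathbf 1_E]\to0$. Therefore
$$\mathbb E\big[(\sigma-\Gamma)^2\mathbf 1_E\big]\ge\kappa(1+\kappa)+\alpha(1-\alpha)-o(1).$$
On $E$ we have $\sigma+1\le(1+o(1))\gamma_Fn$. Substituting in (15) shows that $\mathrm{NDT}_u\ge\mathbb E\varphi(\sigma)$ is at least the right side of (4). ∎

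## VII. Conclusions

We have determined the optimal normalized delivery time of the hybrid-CSIT MISO broadcast channel with two cache sizes, under uncoded placement and $N\ge K$, when $K_P\le L$ or $\gamma_P=0$. With several antennas and many finite-precision users, one of the two resources is nearly redundant on each side of the threshold $\gamma^\star$. Below it, the users who feed back hardly need a cache. Above it, when those users are cache-less, the others need not feed back. Our results do not cover coded placement, or the case $K_P>L$ with $\gamma_P>0$.

## Appendix A: Proof of Lemma 1

Write $S=\mathcal A^c$.

*Part (a).* We follow the method of [10], and assume $l\ne k$. Let $\bar{\mathbf X}(t)$ be $\mathbf X(t)$ rounded entrywise to Gaussian integers, and let $\bar Y_i(t)$ be the rounding of $\mathbf h_i(t)^{\mathsf T}\bar{\mathbf X}(t)$. The difference $Y_i(t)-\bar Y_i(t)$ is the noise plus a bounded term. Hence $H(\bar Y_i\mid Y_i)=O(\tau)$ and
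$$I(\mathcal A;Y_i\mid\bar Y_i,S,\mathcal H)\le h(Y_i-\bar Y_i)-h(\zeta_i)=O(\tau).$$
It follows that $f_i(\mathcal A)=H(\bar Y_i\mid S,\mathcal H)+O(\tau)$.

Let $\mathcal H_k$ denote the coefficients of user $k$, and $\mathcal H'$ the others. Both $\bar{\mathbf X}$ and $\bar Y_l$ are functions of the library and $\mathcal H'$. Given $(S,\mathcal H')$, draw independently, for each possible value $y$ of $\bar Y_l$, an input $\psi(y)$ from the conditional law of $\bar{\mathbf X}$ given $\bar Y_l=y$. Replacing $\bar{\mathbf X}$ by $\psi(\bar Y_l)$ preserves the law of $(\bar Y_k,\bar Y_l,S,\mathcal H)$. As $\psi$ is independent of $(\bar Y_l,\mathcal H_k)$ given $(S,\mathcal H')$,
$$H(\bar Y_l\mid S,\mathcal H)\le H(\bar Y_k\mid S,\mathcal H)+H(\bar Y_l\mid\bar Y_k,\psi,S,\mathcal H).\tag{18}$$

Let $m_t=\lceil\log(2+|\bar Y_l(t)|)\rceil$. The power constraint gives $\mathbb Em_t=O(\log P)$, so $H(m_t)=O(\log\log P)$. Let $\mathcal I$ be the set of $y'$ such that $|y'(t)|\le2^{m_t}$ for all $t$ and $\psi(y')$ produces the observed $\bar Y_k$. The last term of (18) is at most $\sum_tH(m_t)+\mathbb E\log|\mathcal I|$.

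Fix $S$, $\mathcal H'$, $\psi$ and $\bar Y_l=y$, and let $D_t=\|\psi(y')(t)-\psi(y)(t)\|_\infty$. Then $|y'(t)-y(t)|\le L\Delta D_t+\sqrt2$. If the two inputs produce the same $\bar Y_k(t)$, one coefficient of $\mathbf h_k(t)$ is confined, given the others, to a disc of radius $\sqrt2/D_t$. By the bounded density assumption,
$$\Pr(y'\in\mathcal I)\le\prod_t\min\Big\{1,\frac{2\pi f_{\max}}{D_t^2}\Big\}\le\prod_t\frac{O(1)}{1+|y'(t)-y(t)|^2}.$$
Summing over Gaussian integers with $|y'(t)|\le2^{m_t}$ bounds the conditional mean of $|\mathcal I|$ by $\prod_tO(m_t)$. Jensen's inequality then gives $\mathbb E\log|\mathcal I|=O(\tau\log\log P)$, as required.

*Part (b).* The noises are independent, so $I(\mathcal A;Y_{\mathcal U}\mid S,\mathcal H)\le\sum_{p\in\mathcal U}f_p(\mathcal A)$. Let $\mathbf H_{\mathcal U}(t)$ be the channel matrix of $\mathcal U$, which is almost surely invertible. For $l\notin\mathcal U$, the difference $Y_l(t)-\mathbf h_l(t)^{\mathsf T}\mathbf H_{\mathcal U}(t)^{-1}Y_{\mathcal U}(t)$ consists only of noise. The remaining outputs therefore add at most
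$$\sum_t\sum_{l\notin\mathcal U}\mathbb E\log\big(1+\|\mathbf h_l(t)^{\mathsf T}\mathbf H_{\mathcal U}(t)^{-1}\|^2\big).$$
Column $p$ of the inverse has norm $1/|\mathbf h_p(t)^{\mathsf T}\mathbf v_p|$, where $\mathbf v_p$ is a unit vector nulled at $\mathcal U\setminus\{p\}$. By (1), the sum is $O(\tau)$. ∎
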